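# Truthful Collaborative Inference with Arbitrarily Correlated Embeddings

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A party in vertical federated learning can steer predictions by uploading false embeddings. Xing, Zheng and Wu (KDD 2024) gave a penalty mechanism under which truth-telling converges to an equilibrium when the prediction function is ex-ante Pareto efficient. Their theorem needs independent embeddings, valid two-sample tests and a penalty that hurts every party, and it treats stationary strategies. We remove all four restrictions. We assume i.i.d. rounds, a compact prediction space, bounded utilities that are continuous in the prediction, and a server that knows the utilities and the embedding distribution.

For every joint distribution and every efficient prediction function, we construct an $N$-round mechanism without money in which no unilateral deviation gains more than $\varepsilon$ per round. The deviator may be adaptive and may see the other parties' current embeddings. Under truth-telling, with probability at least $1-\varepsilon$, only $O(\sqrt{N\log(1/\varepsilon)})$ predictions are altered, with an instance-dependent constant. For $e^{-N}\le\varepsilon\le 1/N$ this order is optimal, already in a two-party game whose parties see only their own embeddings and past uploads. In that game, exact truthfulness requires altering a constant fraction of the predictions.

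**CCS Concepts:** Theory of computation → Algorithmic game theory and mechanism design.

**Keywords:** Collaborative Inference; Correlated Types; Mechanism Design without Money; Vertical Federated Learning

## 1 INTRODUCTION

In vertical federated learning (VFL), several parties hold different features of the same sample. At inference time each party uploads an embedding of her features, and a server combines the uploads into a prediction. A party who cares about that prediction may profit from a false upload, and the server cannot check any single upload.

Xing, Zheng and Wu [21] formalized this problem. Their mechanism tests each party's uploads against her prior distribution and temporarily replaces suspicious uploads by random ones. Their main result [21, Theorem 5.4] states that truth-telling converges to a Bayesian Nash equilibrium when the prediction function is ex-ante Pareto efficient. It assumes independence across parties, valid tests, and *feasibility*, meaning that random replacement strictly hurts the replaced party. It considers strategies that apply the same map in every round, and it gives no rate. With a fixed test of positive type I error, honest parties also spend a non-vanishing share of the rounds under penalty.

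Independence is a strong assumption in VFL, because all embeddings in a round describe one sample. Under correlation, a profitable lie can preserve the liar's marginal distribution, and random replacement can be a reward. Testing the joint distribution reveals that someone lied, but may not reveal who.

We show that the server does not need to know who lied. Efficiency itself provides a lottery over prediction functions, each ignoring at least one party, that leaves no party noticeably better off. Applied recursively, this lottery controls every possible deviator at once. We also show that the virtual charges accumulated along the way can be collected exactly, using a short final sequence of predictions. This makes the gain from lying exponentially small.

In the model of Section 3, our contributions are as follows.

- **Arbitrary correlation.** Every efficient prediction function admits a mechanism with per-round deviation gain at most $\varepsilon$ that, with probability at least $1-\varepsilon$, alters only $O(\sqrt{N\log(1/\varepsilon)})$ predictions under truth-telling (Theorem 5.5(a)). No feasibility, identifiability or full-dimensionality condition is needed.
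- **An instance-free bound.** A variant alters no prediction with probability at least $1-1/N$ and has gain $O(M\sqrt{\log(MN)/N})$ for $M$ parties. The constant is absolute, whatever the embedding dimension (Theorem 5.5(b)).
- **A matching lower bound.** When past uploads are observable, the order $\sqrt{N\log(1/\varepsilon)}$ is optimal in the worst case for $e^{-N}\le\varepsilon\le1/N$ (Theorem 6.1). Some knowledge of the utilities is also necessary (Proposition 6.2).

Our mechanism differs from that of [21], which does not state our compactness, boundedness and continuity conditions. The results are existence theorems and make no claim of computational efficiency.

## 2 RELATED WORK

The mechanism of [21] descends from the linking mechanism of Jackson and Sonnenschein [15], which asymptotically implements ex-ante efficient rules for independent agents. Ball and Kattwinkel [3] give finite-sample guarantees for such quota mechanisms. Escobar and Toikka [9] treat Markov types that are independent across agents, and Renou and Tomala [20] obtain approximate implementation in Markov environments under a strict efficiency condition. The folk theorem of Hörner, Takahashi and Vieille [14] covers correlated types under identifiability conditions.

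The closest quantitative results use virtual money. Gorokh, Banerjee and Iyer [12] convert monetary allocation mechanisms into non-monetary ones with per-round deviation gain $\tilde O(N^{-1/2})$. For independent types, the transfer-free guaranteed utility mechanism [7, 8] and its sampled version for scheduling [17] have per-round error of the same order. Blanchard and Jaillet [4] obtain exact truthfulness with per-round welfare loss $O(N^{-1/2})$ when one resource is allocated among independent agents. Zhu [22] studies approximate ex-post implementation with money by discarding unlikely type sequences.

Compared with these works, we allow general predictions and arbitrary correlation together, and we obtain exponentially small gain. Theorem 6.1 shows that the exact truthfulness of [4] cannot extend to this generality. Several of these works also control all equilibria or coalitions, whereas we address unilateral deviations from truth-telling.

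Several tools are borrowed. Our prices are a capped form of Clarke's [6], our accounts follow Radner's statistical review [18] and the artificial currencies of [12], and paying through future decisions is the principle of [11]. Dictatorships serve to control continuation payoffs in [16], and overdrawn agents are excluded in [7, 8]. Our settlement uses the quadratic score [5]. The lower bound is a quantitative form of the inefficiency caused by indistinguishable deviations [10, 19]. The main new ingredients are Lemmas 5.3 and 5.4.

## 3 PRELIMINARIES

There are $M$ parties and $N$ rounds. Party $i$'s embedding lies in a standard Borel space $\mathcal T_i$. The profiles $t^1,\dots,t^N$ are i.i.d. from an **arbitrary** distribution $f$ on $\mathcal T=\prod_i\mathcal T_i$.

Predictions lie in a compact metric space $Y$, such as a finite item set or the interval of click probabilities. Party $i$ receives $u_i(y;t_i)\in[0,1]$, which is continuous in $y$ and measurable in $t_i$. As in [21], her utility depends only on the prediction and her own true embedding. Throughout, $\|\cdot\|$ is the maximum norm.

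A prediction function, or *rule*, is a Markov kernel $h$ from $\mathcal T$ to $Y$. Write $U_i(h)=\mathbb E\,u_i(h(t);t_i)$, and identify $y\in Y$ with the constant rule. The server's rule $h_0$ is *ex-ante Pareto efficient* if no rule $h$ has $U_i(h)\ge U_i(h_0)$ for all $i$ with one inequality strict.

The server knows $f$, $u$ and $N$ and commits to a *mechanism*. In round $n$ it receives uploads $r^n\in\mathcal T$ and draws the prediction $y^n$ from a distribution $q^n$ determined by its history and $r^n$.

A *strategy* of party $i$ may use private randomness, everything that happened in earlier rounds, and the whole current profile $t^n$. It cannot use future embeddings or coins the server has not yet tossed. Let $W_i(\sigma)$ be her expected total utility from strategy $\sigma$ when the others are truthful, and let $I$ denote truth-telling.

**Definition 3.1.** The *incentive gap* of a mechanism is
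$$\frac1N\max_i\sup_\sigma\,\big(W_i(\sigma)-W_i(I)\big).$$
Under truth-telling, round $n$ is *unaltered* if $q^n=h_0(t^n)$, and the *distortion* is $\frac1N\sum_n\mathbb E\,d_{\rm TV}(q^n,h_0(t^n))$.

A gap of at most $\varepsilon$ makes truth-telling an $\varepsilon$-Bayesian Nash equilibrium in per-round utility, also when parties observe less than we allow. For deterministic $h_0$, the distortion is the expected fraction of rounds with $y^n\ne h_0(t^n)$.

## 4 A CORRELATED RECOMMENDATION GAME

Two organizations jointly recommend one of three items. Let $\mathcal T_1=\mathcal T_2=Y=\mathbb Z_3$.

- Party 1 values the items $t_1,\ t_1-1,\ t_1+1$ at $1,\ \frac23,\ 0$.
- Party 2 values the items $t_2,\ t_2+1,\ t_2-1$ at $1,\ \frac23,\ 0$.

The embedding $t_1$ is uniform. The difference $\Delta=t_1-t_2$ is independent of $t_1$ and equals $0,1,2$ with probabilities $\frac1{12},\frac{10}{12},\frac1{12}$. The rule $h_0$ recommends $t_1$ if $\Delta\in\{0,1\}$, and $t_1-1$ otherwise.

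**Proposition 4.1.** *The rule $h_0$ is ex-ante Pareto efficient and gives party 2 utility $25/36$. Uploading $t_2-1$ preserves the distribution of her uploads and gives her $33/36$. Replacing her upload by an independent draw from her marginal gives her $26/36$.*

Both components of the mechanism in [21] therefore fail here. No test of party 2's own uploads detects her lie, and the intended penalty benefits her. All proofs are in Appendix A.

## 5 METHODOLOGY

### 5.1 Theoretical Basis

The mechanism listens to a shrinking set of parties.

**Definition 5.1.** For $S\subseteq[M]$, an *$S$-rule* is a rule that depends only on $t_S$. A pair $(S,h)$ is *admissible* if $h$ is an $S$-rule that no $S$-rule Pareto dominates for the members of $S$.

In particular, $([M],h_0)$ is admissible, and so is $(\emptyset,y)$ for every $y$.

Virtual charges must eventually be collected through predictions, which cannot always move utilities in every direction. In a constant-sum game, for example, they cannot change the total. To describe the available directions, fix $y_0\in Y$ and put
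$$d_i(y;t_i)=u_i(y;t_i)-u_i(y_0;t_i),\qquad d(y;t)=(d_i(y;t_i))_{i\in[M]}.$$
Let $L\subseteq\mathbb R^M$ be the smallest linear subspace such that, for almost every $t$, we have $d(y;t)\in L$ for all $y$. It exists because subspaces with this property are closed under finite intersection. Let $L_S$ be its projection onto the coordinates in $S$.

**Lemma 5.2 (Charges).** *Let $(S,h)$ be admissible with $S\neq\emptyset$. There is a one-round procedure that reads only $r_S$ and outputs a prediction $y$ and a charge $c\in L_S\cap[-1,1]^S$ such that, for almost every $t$:*

1. *on truthful uploads, $y$ is drawn from $h(t_S)$;*
2. *for each $i\in S$, if the other members are truthful, then $r_i=t_i$ maximizes the expectation of $u_i(y;t_i)-c_i$ given $t$.*

The next lemma replaces the feasibility assumption. Its lottery does not depend on who deviated.

**Lemma 5.3 (Fallback).** *Let $(S,h)$ be admissible with $S\ne\emptyset$, and let $\eta>0$. There is a finitely supported lottery over admissible pairs $(S',h')$ with $S'\subsetneq S$ such that*
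$$\mathbb E\,U_i(h')\le U_i(h)+\eta\qquad\text{for every } i\in S.$$

The third lemma shows that every direction in $L$ can be paid without creating a new incentive to lie.

**Lemma 5.4 (Settlement).** *There are $b\in\mathbb R^M$ and $\rho>0$, depending only on $f$ and $u$, with the following property. For every $x\in L$ with $\|x\|\le\rho$, there is a two-round mechanism $\mathrm{Pay}(x)$ with incentive gap zero whose vector of truthful expected total utilities is $b+x$. It is a lottery over a fixed finite set of mechanisms, with weights affine in $x$.*

### 5.2 Fallback-and-Settlement Mechanism

For each nonempty $S$, fix a linear map $J_S:L_S\to L$ with $(J_Sz)_i=z_i$ for all $i\in S$. Let $\Lambda\ge1$ bound the operator norms of these maps. For an admissible pair, let $\bar c(S,h)\in L_S$ be the expected charge under truthful uploads.

**Algorithm 1: Fallback-and-Settlement Mechanism**

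*Parameters:* a threshold $H$, a slack $\eta$, and an integer $K$ with $0\le 2K<N$.

1. Set $(S,h)\leftarrow([M],h_0)$, the phase account $Z\leftarrow0$, and the total account $X\leftarrow0$.
2. In each of the first $N-2K$ rounds, predict with $h$ if $S=\emptyset$. Otherwise:
   - Obtain the prediction and the charge $c$ from Lemma 5.2.
   - Add $c-\bar c(S,h)$ to $Z$, and add $J_S(c-\bar c(S,h))$ to $X$.
   - If $\|Z\|>H$, end the current *phase*: draw a new pair $(S,h)$ from Lemma 5.3 and reset $Z\leftarrow0$.
3. If $K>0$, run $\mathrm{Pay}(-X/K)$ a total of $K$ times, with fresh randomness each time.

Each fallback shrinks $S$, so there are at most $M$ fallbacks. Only finitely many pairs can be reached.

**Theorem 5.5.** *In the model of Section 3, let $f$ be arbitrary, let $h_0$ be ex-ante Pareto efficient, and let $N\ge1$ and $0<\varepsilon\le\frac12$.*

*(a) There is a mechanism with incentive gap at most $\varepsilon$ such that, under truth-telling and with probability at least $1-\varepsilon$, all rounds are unaltered except at most the last $C\sqrt{N\ln(1/\varepsilon)}$. The constant $C$ depends only on $f$ and $u$. In particular, the distortion is at most*
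$$C\sqrt{\ln(1/\varepsilon)/N}+\varepsilon .$$

*(b) There is a mechanism that, under truth-telling, leaves all $N$ rounds unaltered with probability at least $1-\varepsilon$ and has incentive gap at most*
$$\varepsilon+M\sqrt{\frac{2\ln(6M/\varepsilon)}{N}}+\frac{2M}{N}.$$

Part (a) uses the settlement stage, and part (b) omits it. With $\varepsilon=N^{-k}$ for a fixed $k>1$, part (a) has distortion $O(\sqrt{\log N/N})$, and even the *total* gain over all rounds tends to zero. For a fixed distortion budget $\delta$, it gives gap $e^{-\Omega(N\delta^2)}$ as $N\to\infty$.

The asymptotic conclusion of [21] does not require a known horizon.

**Corollary 5.6.** *Under the assumptions of Theorem 5.5, there is a single mechanism, independent of $N$, whose first $N$ rounds have incentive gap $O(MN^{-1/4}\sqrt{\ln(2MN)})$ and distortion $O(N^{-1/2})$.*

## 6 LOWER BOUNDS

The game of Section 4 shows that Theorem 5.5(a) has the right order.

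**Theorem 6.1.** *In the game of Section 4, let $0<\delta\le1/2880$. Every $N$-round mechanism with distortion at most $\delta$ has incentive gap at least*
$$\frac{\delta}{16}\exp(-41472\,N\delta^2).$$
*This holds even if strategies use only the party's current embedding and both parties' past uploads. Consequently, in this game:*

1. *incentive gap zero requires distortion greater than $1/2880$ for every $N$;*
2. *for large $N$ and $e^{-N}\le\varepsilon\le1/N$, the optimal distortion at gap at most $\varepsilon$ is $\Theta(\sqrt{\ln(1/\varepsilon)/N})$;*
3. *distortion $O(N^{-1/2})$ forces gap $\Omega(N^{-1/2})$.*

By item 3, Theorem 5.5(b) with $\varepsilon=1/N$ is optimal in $N$ up to a factor $\sqrt{\log N}$.

Algorithm 1 uses the utilities more extensively than [21], where they serve only to choose the penalty function. Under correlation, some dependence on them is unavoidable.

**Proposition 6.2.** *There are a two-party distribution $f$, a rule $h_0$, and two utility profiles that each make $h_0$ ex-ante Pareto efficient, such that every mechanism with distortion $\delta$ has incentive gap at least $\frac12-\delta$ for one of the profiles.*

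## 7 CONCLUSION

In the model of Section 3, ex-ante Pareto efficiency suffices for approximately truthful collaborative inference under any correlation between the embeddings. The gain from lying can be made exponentially small in $N\delta^2$ at a fixed distortion $\delta$, and this is the best possible order of the exponent when past uploads are observable.

Two questions remain open. The first is whether exact truthfulness with vanishing distortion is always possible when uploads stay secret. The second is which guarantees survive when $f$ is known only through samples.

## REFERENCES

[1] C. D. Aliprantis and K. C. Border. 2006. *Infinite Dimensional Analysis*, 3rd ed. Springer.

[2] K. J. Arrow, E. W. Barankin, and D. Blackwell. 1953. Admissible points of convex sets. In *Contributions to the Theory of Games II*. Princeton University Press.

[3] I. Ball and D. Kattwinkel. 2023. Quota mechanisms: Finite-sample optimality and robustness. arXiv:2309.07363.

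[4] M. Blanchard and P. Jaillet. 2026. Near-optimal mechanisms for resource allocation without monetary transfers. *Operations Research*. arXiv:2408.10066.

[5] G. W. Brier. 1950. Verification of forecasts expressed in terms of probability. *Monthly Weather Review* 78.

[6] E. H. Clarke. 1971. Multipart pricing of public goods. *Public Choice* 11.

[7] E. Csóka. 2025. Prior-free collusion-proof dynamic mechanisms. arXiv:2511.15727.

[8] E. Csóka, H. Liu, A. Rodivilov, and A. Teytelboym. 2024. A collusion-proof efficient dynamic mechanism. Working paper.

[9] J. F. Escobar and J. Toikka. 2013. Efficiency in games with Markovian private information. *Econometrica* 81.

[10] D. Fudenberg and D. K. Levine. 1994. Efficiency and observability with long-run and short-run players. *Journal of Economic Theory* 62.

[11] D. Fudenberg, D. K. Levine, and E. Maskin. 1994. The folk theorem with imperfect public information. *Econometrica* 62.

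[12] A. Gorokh, S. Banerjee, and K. Iyer. 2021. From monetary to nonmonetary mechanism design via artificial currencies. *Mathematics of Operations Research* 46.

[13] W. Hoeffding. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.

[14] J. Hörner, S. Takahashi, and N. Vieille. 2015. Truthful equilibria in dynamic Bayesian games. *Econometrica* 83.

[15] M. O. Jackson and H. F. Sonnenschein. 2007. Overcoming incentive constraints by linking decisions. *Econometrica* 75.

[16] J. Lee and H. Sabourian. 2011. Efficient repeated implementation. *Econometrica* 79.

[17] D. X. Lin, C. Onyeze, G. Fikioris, S. Banerjee, and É. Tardos. 2026. Non-monetary mechanisms for stochastic scheduling via sampled pairwise externality compensation. arXiv:2610.25067.

[18] R. Radner. 1981. Monitoring cooperative agreements in a repeated principal-agent relationship. *Econometrica* 49.

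[19] R. Radner, R. Myerson, and E. Maskin. 1986. An example of a repeated partnership game with discounting and with uniformly inefficient equilibria. *Review of Economic Studies* 53.

[20] L. Renou and T. Tomala. 2015. Approximate implementation in Markovian environments. *Journal of Economic Theory* 159.

[21] Y. Xing, Z. Zheng, and F. Wu. 2024. Preventing strategic behaviors in collaborative inference for vertical federated learning. In *Proceedings of KDD '24*. ACM.

[22] J. Y. Zhu. 2022. Implementation with statistics. Working paper.

## A PROOFS OF RESULTS

Besides elementary convex analysis and Doob's maximal inequality, we use three facts.

**(F1) Measurable maximum theorem** [1, Theorems 18.6 and 18.19]. Let $A$ be a measurable correspondence with nonempty compact values in a compact metric space. Let $g(y;t)$ be continuous in $y$ and measurable in $t$. Then $\max_{y\in A(t)}g(y;t)$ is measurable. The argmax correspondence is measurable, has nonempty compact values and a measurable graph, and admits a measurable selector.

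**(F2) Arrow–Barankin–Blackwell theorem** [2]. In a compact convex subset of $\mathbb R^m$, every Pareto efficient point is a limit of points that each maximize some linear functional with strictly positive coefficients.

**(F3) Hoeffding's maximal inequality** [13]. Consider $N$ independent centered variables, each lying in an interval of length 2. The probability that some partial sum exceeds $H$ in absolute value is at most $2e^{-H^2/(2N)}$.

### A.1 Proof for Proposition 4.1

Let $w(y;r)=u_1(y;r_1)+u_2(y;r_2)$. For use in A.7, also let $w'(y;r)=u_1(y;r_1-1)+u_2(y;r_2+1)$. The table lists $(w,w')$, and a star marks $h_0(r)$.

| $r_1-r_2$ | $y=r_1$ | $y=r_1-1$ | $y=r_1+1$ |
|---|---|---|---|
| 0 | $(2,\,0)^\star$ | $(2/3,\,5/3)$ | $(2/3,\,5/3)$ |
| 1 | $(5/3,\,1)^\star$ | $(5/3,\,1)$ | $(0,\,4/3)$ |
| 2 | $(1,\,2/3)$ | $(4/3,\,2)^\star$ | $(1,\,2/3)$ |

The rule $h_0$ maximizes $w$ pointwise, so it is efficient. Both $t_2$ and $t_2-1$ are uniform. Conditional on $\Delta=0,1,2$, party 2's expected utility is $(1,\frac23,\frac23)$ under truth-telling, $(1,1,0)$ under the shift, and $(\frac23,\frac79,\frac29)$ under random replacement. Averaging gives the three stated values. ∎

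### A.2 Proof for Lemma 5.2

An efficient rule need not maximize a welfare function with strictly positive weights. We therefore first construct prices that do not require such weights.

**Lemma A.1.** *Let $(S,h)$ be admissible, $i\in S$ and $O=S\setminus\{i\}$. There is a measurable $p_i(y;t_O)\in[0,1]$ such that, for almost every $t$, the distribution $h(t_S)$ is concentrated on the maximizers of $u_i(\cdot;t_i)-p_i(\cdot;t_O)$ over $Y$.*

*Proof.* Call a measurable correspondence $A(t_O)\subseteq Y$ with nonempty compact values a *menu* if $h(t_S)$ is concentrated on $A(t_O)$ almost surely. For example, $A\equiv Y$ is a menu. Let $V_A$ be the convex set of vectors $(U_i(h'),U_O(h'))$, where $h'$ ranges over $S$-rules almost surely concentrated on $A$. Let $Q_A$ be its projection onto $\mathbb R^O$. Choose a menu that minimizes $\dim Q_A$, and put $x^*=U_O(h)$.

We claim that $x^*$ is in the relative interior of $Q_A$. Otherwise, some functional $a\cdot x$ is nonconstant on $Q_A$ and maximized at $x^*$. Let $A'(t_O)$ be the set of maximizers of $\sum_{j\in O}a_ju_j(y;t_j)$ over $A(t_O)$. By (F1), some rule attains this maximum pointwise. The rule $h$ does at least as well in expectation, so it is almost surely concentrated on $A'$. Thus $A'$ is a menu, and
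$$Q_{A'}\subseteq Q_A\cap\{x:a\cdot x=a\cdot x^*\}.$$
This contradicts the minimality of $\dim Q_A$.

The function $\phi(x)=\sup\{z:(z,x)\in V_A\}$ is finite and concave on $Q_A$, and admissibility gives $\phi(x^*)=U_i(h)$. By the claim, $\phi$ has a supergradient at $x^*$, which we now denote by $-a$. Hence $h$ maximizes $U_i+a\cdot U_O$ among $S$-rules concentrated on $A$. Put $g(y;t_O)=\sum_{j\in O}a_ju_j(y;t_j)$. By (F1) again, $h$ is almost surely concentrated on the maximizers of $u_i+g$ over $A$.

Let $m(t_O)=\max_{A(t_O)}g$. Define $p_i=\min\{1,m-g\}$ on $A$ and $p_i=1$ outside $A$.

Fix $t$, and let $y^*$ maximize $u_i+g$ over $A$. Comparing $y^*$ with a maximizer of $g$ gives $u_i(y^*)+g(y^*)-m\ge0$. Since $u_i\le1$, it follows that $p_i(y^*)=m-g(y^*)$ and $u_i(y^*)-p_i(y^*)\ge0$. Any $y$ with $p_i(y)=1$ has net utility at most zero. Any other $y$ lies in $A$ and has net utility $u_i(y)+g(y)-m$, which is at most that of $y^*$. ∎

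*Proof of Lemma 5.2.* Call $r_S$ *consistent* if $d_S(y;r_S)\in L_S$ for all $y$. This is a measurable condition, since a countable dense set of $y$ suffices. The true profile is almost surely consistent. Call $i\in S$ *free* if the unit vector $e_i$ lies in $L_S$, and *tied* otherwise.

If $r_S$ is inconsistent, output $y=y_0$ and $c=0$. Otherwise draw $y\sim h(r_S)$ and set
$$c_i=\begin{cases}p_i(y;r_{S\setminus\{i\}})&\text{if $i$ is free},\\ d_i(y;r_i)&\text{if $i$ is tied}.\end{cases}$$
The vector $c-d_S(y;r_S)$ is supported on free coordinates, so $c\in L_S$. Clearly $\|c\|\le1$, and property 1 holds.

For property 2, fix a consistent $t_S$ at which Lemma A.1 applies, and let only party $i$ deviate. Her deviation changes $d_S(y;\cdot)$ by $(d_i(y;r_i)-d_i(y;t_i))e_i$.

If $i$ is free, the uploads remain consistent. Her net utility is $u_i(y;t_i)-p_i(y;t_{S\setminus\{i\}})$, and truth-telling attains its maximum over all $y$.

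If $i$ is tied, the uploads are consistent only when $d_i(\cdot;r_i)=d_i(\cdot;t_i)$. In that case her net utility is $u_i(y;t_i)-d_i(y;t_i)=u_i(y_0;t_i)$. Inconsistent uploads give her the same value, so every upload is optimal. ∎

### A.3 Proof for Lemma 5.3

Let $V=\{U_S(h'):h'\text{ is an $S$-rule}\}$. This set is convex, and we first check that it is compact.

Each $S$-rule defines a function $t_S\mapsto\int u_S(y;t_S)\,h'(dy\mid t_S)$. These functions form a bounded convex subset of $L^2(f;\mathbb R^S)$. Let $\psi(t_S)$ be an $L^2$ limit of such functions. Passing to an almost surely convergent subsequence shows that $\psi(t_S)$ almost surely lies in the compact set $\{\int u_S(y;t_S)\,q(dy):q\in\mathcal P(Y)\}$. Applying (F1) on the compact metrizable space $\mathcal P(Y)$ to $-\|\int u_S\,dq-\psi(t_S)\|$ yields a rule that realizes $\psi$. The set of functions is therefore closed, hence weakly compact. Its image $V$ under expectation is compact.

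By (F2), there are $x\in V$ and a strictly positive $\lambda\in\mathbb R^S$ such that $\|x-U_S(h)\|\le\eta/2$ and $x$ maximizes $\lambda\cdot v$ over $v\in V$. Let
$$P=\{U_S(h'):(S',h')\text{ is admissible for some }S'\subsetneq S\}.$$
We claim that the closed convex hull of $P$ meets $x-\mathbb R_+^S$. If it does not, strict separation gives a nonzero $\mu\ge0$ with
$$\inf_{v\in P}\mu\cdot v>\mu\cdot x. \tag{1}$$

Put $\kappa=\max_i\mu_i/\lambda_i>0$ and $\beta=\kappa\lambda-\mu$. Then $\beta\ge0$, and its support $S'$ is a proper subset of $S$. By (F1), choose an $S'$-rule $h'$ that maximizes $\sum_{j\in S'}\beta_ju_j$ pointwise, taking $h'=y_0$ if $S'=\emptyset$. The pair $(S',h')$ is admissible. Moreover, $\beta\cdot U_S(h')\ge\beta\cdot x$ and $\lambda\cdot U_S(h')\le\lambda\cdot x$. Hence
$$\mu\cdot U_S(h')=\kappa\lambda\cdot U_S(h')-\beta\cdot U_S(h')\le\kappa\lambda\cdot x-\beta\cdot x=\mu\cdot x,$$
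which contradicts (1).

So some point of the closed convex hull of $P$ is coordinatewise at most $x$. A finite convex combination of points of $P$ within $\eta/2$ of that point gives the lottery. ∎

### A.4 Proof for Lemma 5.4

If $L=\{0\}$, predict $y_0$ twice and take $\rho=1$. Assume now that $L\ne\{0\}$.

For each party $j$, let $D_j$ be a measurable rule that selects a maximizer of $u_j(\cdot;r_j)$. Let $y_j$ minimize the continuous function $y\mapsto U_j(y)$, and put $\gamma_j=U_j(D_j)-U_j(y_j)\in[0,1]$. If $\gamma_j=0$, every fixed $y$ almost surely maximizes $u_j(\cdot;t_j)$, so $d_j(y;t_j)=0$ almost surely.

For each $j$ and $y$, define two mechanisms that last two rounds and read only party $j$'s uploads.

- $\mathsf B^+_{j,y}$: Compute $s=d_j(y;r_j)\in[-1,1]$ from the first upload. In round 1, predict $y$ with probability $(1+\gamma_js)/2$, and $y_0$ otherwise. In round 2, predict $y_j$ with probability $s^2/4$, and apply $D_j$ to the new upload otherwise.
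- $\mathsf B^-_{j,y}$: In round 1, predict $y$ or $y_0$ with equal probability. In round 2, predict $y_j$ with probability $\mathbb E[d_j(y;t_j)^2]/4$, and apply $D_j$ otherwise.

Both have incentive gap zero. Parties other than $j$ have no influence, and truth-telling is optimal for $j$ in round 2. The first upload is ignored in $\mathsf B^-_{j,y}$. In $\mathsf B^+_{j,y}$, the part of her expected total utility that depends on it is
$$\gamma_j\left(\frac{s\,d_j(y;t_j)}2-\frac{s^2}4\right),$$
which is maximized at the truthful value $s=d_j(y;t_j)$.

Since rounds are independent, the two mechanisms give the same truthful expected utilities in round 2. The difference of their truthful utility vectors is therefore
$$v_{j,y}=\frac{\gamma_j}{2}\,\mathbb E\big[d_j(y;t_j)\,d(y;t)\big]\in L.$$

These vectors span $L$. Indeed, let $a\in L$ be orthogonal to all of them. Then $\mathbb E[d_j(y;t_j)\,(a\cdot d(y;t))]=0$ for all $j$ and $y$, including those $j$ with $\gamma_j=0$. Multiplying by $a_j$ and summing over $j$ gives
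$$\mathbb E\big[(a\cdot d(y;t))^2\big]=0\qquad\text{for every }y.$$
By separability and continuity, almost surely $d(y;t)\in a^\perp$ for all $y$ simultaneously. Minimality of $L$ gives $L\subseteq a^\perp$, so $a=0$.

Choose a basis $v_1,\dots,v_m$ of $L$ among these vectors, with associated mechanisms $\mathsf B_k^\pm$. Choose $\rho>0$ so that every $x=\sum_kx_kv_k$ with $\|x\|\le\rho$ has $|x_k|\le1/(2m)$ for all $k$. Let $\mathrm{Pay}(x)$ run $\mathsf B_k^\pm$ with probability $1/(2m)\pm x_k$. Its gap is zero. Its truthful utility vector is $b+x$, where $b$ is the average of the $2m$ truthful utility vectors. ∎

### A.5 Proof for Theorem 5.5

Set $\alpha=\varepsilon/3$, $\eta=\alpha/M$ and $H=\sqrt{2N\ln(2M/\alpha)}$. For part (b), take $K=0$. For part (a), take
$$K=\lceil M\Lambda(H+2)/\rho\rceil .$$
Since $\varepsilon\le\frac12$, we have $2K\le C\sqrt{N\ln(1/\varepsilon)}$ with $C$ depending only on $M$, $\Lambda$ and $\rho$. If $2K\ge N$, a constant prediction satisfies (a). Assume therefore that $N_0=N-2K\ge1$, and run Algorithm 1.

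**Step 1: the accounts.** Each increment of $Z$ has norm at most 2, so $\|Z\|\le H+2$ always. There are at most $M$ phases with $S\ne\emptyset$. Hence $X\in L$ and $\|X\|\le M\Lambda(H+2)$ for all possible uploads, and the settlement in (a) is well defined.

Suppose all members of $S$ are truthful during a phase. Given the history at its start, the increments of $Z$ are i.i.d. and centered until the phase ends, with each coordinate in an interval of length 2. By (F3) and a union bound,
$$\Pr(\text{this phase ends in a fallback}\mid\text{history at its start})\le2Me^{-H^2/(2N)}=\alpha. \tag{2}$$
Applied to the first phase, (2) and Lemma 5.2 prove the claims about unaltered rounds and distortion.

**Step 2: one round.** Fix party $i$ and a strategy $\sigma$, with the others truthful. Let $(S^n,h^n)$ be the pair used in round $n\le N_0$, let $z^n$ be the increment of $X$ in that round, and put $\xi_n=U_i(h^n)$. We claim that
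$$\mathbb E[u_i(y^n;t_i^n)-z_i^n\mid\text{past}]\le\xi_n, \tag{3}$$
with equality when $\sigma=I$.

If $i\in S^n$, then $z_i^n=c_i-\bar c_i$, and the claim follows from Lemma 5.2. If $i\notin S^n$, all uploads that the server reads are truthful. Her expected utility is then $\xi_n$, and $z^n$ has conditional mean zero by linearity of $J_{S^n}$ (or because $z^n=0$ when $S^n=\emptyset$).

**Step 3: the fallbacks.** Under truth-telling, (2) gives
$$\mathbb E_I\,\xi_n\ge U_i(h_0)-\alpha. \tag{4}$$
Under $\sigma$, write
$$\xi_n-\xi_1=\sum_{k<n}(\xi_{k+1}-\xi_k)\mathbf 1\{i\in S^k\}+\sum_{k<n}(\xi_{k+1}-\xi_k)\mathbf 1\{i\notin S^k\}.$$
A term of the first sum is nonzero only at a fallback. By Lemma 5.3, its expectation given everything before the fallback draw is at most $\eta$. The first sum therefore has expectation at most $M\eta=\alpha$.

The second sum telescopes because the sets $S^k$ decrease, so it is at most 1. It vanishes unless the first phase without $i$ ends in a fallback. All members of that phase are truthful, so by (2) this has probability at most $\alpha$. Thus
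$$\mathbb E_\sigma\,\xi_n\le U_i(h_0)+2\alpha. \tag{5}$$

**Step 4: part (a).** The settlement blocks do not affect one another. Given the first $N_0$ rounds, Lemma 5.4 bounds party $i$'s expected settlement utility by $Kb_i-X_i$, with equality under truth-telling. Since $X=\sum_nz^n$, inequality (3) gives
$$W_i(\sigma)\le Kb_i+\sum_{n\le N_0}\mathbb E_\sigma\xi_n,\qquad W_i(I)=Kb_i+\sum_{n\le N_0}\mathbb E_I\xi_n .$$
By (4) and (5), $W_i(\sigma)-W_i(I)\le3\alpha N_0\le\varepsilon N$.

**Step 5: part (b).** Without settlement, (3)–(5) give
$$W_i(\sigma)-W_i(I)\le\varepsilon N+\mathbb E_\sigma X_i-\mathbb E_IX_i .$$
Under truth-telling every $z^n$ is centered, so $\mathbb E_IX_i=0$. Under $\sigma$, rounds with $i\notin S^n$ contribute zero to $\mathbb E_\sigma X_i$. Each phase containing $i$ contributes its final $Z_i\le H+2$. Hence $\mathbb E_\sigma X_i\le M(H+2)$, and dividing by $N$ gives the stated bound. ∎

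### A.6 Proof for Corollary 5.6

Split time into blocks of lengths $k=1,2,\dots$. In block $k$, run a fresh copy of the mechanism of Theorem 5.5(b) with $\varepsilon=1/(k+1)$. Given any earlier history, a deviation gains $O(M\sqrt{k\ln(2Mk)})$ in that block. Under truth-telling, the block has at most one altered round in expectation. The first $N$ rounds consist of at most $\sqrt{2N}$ complete blocks and $O(\sqrt N)$ further rounds. Summing gives both bounds. ∎

### A.7 Proof for Theorem 6.1

Fix a mechanism with distortion at most $\delta$. Let $\varepsilon$ be its gap over the restricted strategies in the statement.

**Step 1: two indistinguishable deviations.** The uploads $(t_1+1,t_2)$ and $(t_1,t_2-1)$ have the same distribution $g$. Under $g$, $r_1$ is uniform, and $r_1-r_2$ is independent of it with probabilities $(\frac1{12},\frac1{12},\frac{10}{12})$. Therefore
$$g\le10f,\qquad\sum_r\frac{(f(r)-g(r))^2}{f(r)}=\frac{81}{120}+\frac{81}{12}<8 .$$
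Put $\mathrm{loss}(y;r)=w(h_0(r);r)-w(y;r)\in[0,2]$. The table in A.1 gives
$$\mathbb E_fw(h_0(r);r)=\tfrac53,\qquad\mathbb E_gw'(h_0(r);r)=\tfrac53+\tfrac1{12},$$
$$w'(y;r)\ge w'(h_0(r);r)-4\,\mathrm{loss}(y;r).$$

**Step 2: continuation values.** For an upload history $\omega$ and current uploads $r$, let $x(\omega,r)$ be the distribution of the current prediction, averaged over all the server's randomness. Restricted strategies do not observe that randomness, so $x$ determines their expected utilities.

Let $F_i(\omega)$ be party $i$'s optimal expected remaining utility after $\omega$, over restricted strategies and against a truthful opponent. It is the value of a finite dynamic program. Put $F=F_1+F_2$ and, for $|\omega|<N$,
$$\ell(\omega)=\mathbb E_f\,\mathrm{loss}(x(\omega,r);r),\qquad a(\omega)=F(\omega)-\big[\tfrac53-\ell(\omega)+\mathbb E_fF(\omega r)\big].$$
Each party may upload truthfully for one round and then play optimally, so $a\ge0$.

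Let $\omega_n$ be the history after $n$ rounds, and let $\mathbb P$ be the truthful law. By telescoping, $\mathbb E_{\mathbb P}\sum_{n<N}a(\omega_n)$ equals $F(\emptyset)$ minus the truthful total welfare. Hence
$$\mathbb E_{\mathbb P}\sum_{n<N}a(\omega_n)\le2N\varepsilon. \tag{6}$$

Each party may instead apply her shift for one round and then play optimally. Adding the two resulting inequalities and using Step 1 gives
$$F(\omega)\ge\mathbb E_g\big[w'(x(\omega,r);r)+F(\omega r)\big]\ge\tfrac53+\tfrac1{12}-40\ell(\omega)+\mathbb E_gF(\omega r).$$

Define $R(\omega)=\frac53(N-|\omega|)-F(\omega)$. Then $R=0$ on complete histories. Also $R(\emptyset)\le2\delta N$, because $F(\emptyset)$ is at least the truthful welfare. The relations above become
$$\mathbb E_fR(\omega r)=R(\omega)-\ell(\omega)+a(\omega),\qquad\mathbb E_gR(\omega r)\ge R(\omega)+\tfrac1{12}-40\ell(\omega). \tag{7}$$

**Step 3: tilting away from $g$.** Let $\theta=72\delta\le1/40$ and $f_\theta=(1+\theta)f-\theta g$. This is a probability distribution with $0<f_\theta\le2f$. By (7),
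$$\mathbb E_{f_\theta}R(\omega r)\le R(\omega)-\frac\theta{12}+(1+\theta)a(\omega)-(1-39\theta)\ell(\omega)\le R(\omega)-\frac\theta{12}+2a(\omega). \tag{8}$$

Let $\Gamma_n=\prod_{k\le n}f_\theta(r^k)/f(r^k)$ and $B=2e^{8N\theta^2}$. Let $\nu$ be the first $n$ with $\Gamma_n>B$, and set $\nu=\infty$ if there is none. Let $\mathbb Q$ draw the uploads from $f_\theta$ through round $\nu$ and from $f$ afterwards. Then
$$d\mathbb Q/d\mathbb P=\Gamma_{\min(\nu,N)}\le2B .$$
Under i.i.d. draws from $f_\theta$, the process $\Gamma_n$ is a submartingale with $\mathbb E\,\Gamma_N\le(1+8\theta^2)^N\le B/2$. That law agrees with $\mathbb Q$ up to time $\nu$, so Doob's inequality gives $\mathbb Q(\nu\le N)\le\frac12$.

Under $\mathbb Q$, apply (8) at histories $\omega_n$ with $n<\nu$, and the first relation in (7) at the others. Summing and using (6),
$$0=\mathbb E_{\mathbb Q}R(\omega_N)\le2\delta N-\frac\theta{12}\,\mathbb E_{\mathbb Q}\min(\nu,N)+2\,\mathbb E_{\mathbb Q}\sum_{n<N}a(\omega_n)\le2\delta N-\frac{\theta N}{24}+8BN\varepsilon .$$
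Since $\theta=72\delta$, this gives $\varepsilon\ge\delta/(8B)$, which is the claimed bound.

**Step 4: consequences.** Item 1 follows by taking $\delta=1/2880$. Item 3 follows by taking $\delta$ to be a constant multiple of $N^{-1/2}$.

For item 2, the upper bound is Theorem 5.5(a). For the lower bound, let $N\ge3$ and $e^{-N}\le\varepsilon\le1/N$. Suppose a mechanism has gap at most $\varepsilon$ and distortion at most $\delta=\frac1{2880}\sqrt{\ln(1/\varepsilon)/N}$. Then $\sqrt\varepsilon/2880\le\delta\le1/2880$ and $41472N\delta^2\le\frac14\ln(1/\varepsilon)$. The main bound gives $\varepsilon\ge\varepsilon^{3/4}/46080$, which is false for large $N$ because $\varepsilon\le1/N$. ∎

### A.8 Proof for Proposition 6.2

Let $\mathcal T_1=\mathcal T_2=Y=\{0,1\}$, let $t_1=t_2$ be uniform, and let $h_0(t)=t_1$. In profile $k\in\{1,2\}$, party $k$ has utility $\mathbf 1\{y\ne t_k\}$, and the other party $j$ has utility $\mathbf 1\{y=t_j\}$. The utilities sum to 1 almost surely, so every rule is efficient. In profile $k$, truth-telling gives party $k$ per-round utility $\delta$.

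If either party alone flips all her uploads, the upload profiles are i.i.d. uniform on $\{(0,1),(1,0)\}$. Let $p$ be the expected fraction of rounds with $y=r_1$ under this law. Flipping gives party 1 per-round utility $p$ in profile 1, and gives party 2 per-round utility $1-p$ in profile 2. One of these is at least $\frac12$. ∎
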